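# A Universal Rotation Representation: At Equal Energy, the Matrix Maximizes Frame-Averaged Information at Every Gaussian Noise Level

Claude

*Autonomous unpublished manuscript*

## Abstract

Predicting a full matrix and projecting it by SVD is a standard way to estimate rotations with a neural network. Levinson et al. showed that under small Gaussian noise this procedure has half the squared error of Gram–Schmidt. We compare the matrix with every continuous representation of $SO(n)$ that has no greater Dirichlet energy, in any output dimension, under additive Gaussian noise.

For every noise level and every distribution of rotations, the matrix retains the most information, on average over the choice of coordinate frames. In the same average it also has the least squared Frobenius error, when decoders may output any matrix and the error is integrated on a logarithmic scale over all noise levels below any given one. The optimum is unique up to congruence if the support of the distribution has nonempty interior. For uniform rotations no frame average is needed, but in general neither the frame average nor the noise integral can be removed.

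We then determine which 3D object symmetries admit such a universal representation. There are exactly seven, with representations of dimensions 9, 3, 5, 10, 7, 9 and 13.

## 1 Introduction

Is one rotation representation better than all others? Levinson et al. [1] asked this for deep learning and made a strong case for the rotation matrix decoded by SVD. Their analysis takes the network output to be the target plus Gaussian noise. It shows that SVD is the maximum likelihood decoder, and that its squared error at small noise is half that of Gram–Schmidt.

That analysis compares two decoders of one noisy matrix. It leaves open whether a different target, perhaps nonlinear and of much higher dimension, would be better than the matrix. One would also expect the best target to change with the noise level and with the distribution of rotations, which is far from uniform in most datasets.

In this paper we keep the Gaussian model and optimize over the target. A fair comparison needs two conventions. First, any target can be made more resistant to noise by scaling it up, so we bound its mean squared derivative, the *Dirichlet energy*. Second, a target can be tuned to the axes in which a dataset happens to be recorded, so we average over the choice of world and object frames. The decoder may be fitted separately for each choice. Under these conventions the best target depends on neither the noise level nor the data. The contributions are as follows.

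- **Information.** For every $n\ge2$, every distribution on $SO(n)$ and every noise level, the matrix maximizes the information in the output. Equivalently, it permits the best expected log-likelihood. It is the only maximizer, up to congruence, when the support of the distribution has nonempty interior (Theorem 1).
- **Error.** The matrix minimizes the squared Frobenius error of the best matrix-valued decoder, integrated against $d\tau/\tau$ over the noise levels $0<\tau<\sigma$. This holds for every $\sigma$ and every distribution (Theorem 1).
- **Symmetric objects.** In 3D, a representation that maximizes information for all distributions and noise levels exists exactly for the trivial group, the two axial groups, and the symmetry groups of the box, tetrahedron, cube and icosahedron (Theorem 2). We exclude fully spherical objects, which have no pose.
- **Limits.** In 3D, no representation minimizes squared error for all distributions at each separate noise level. Even for uniform rotations, the matrix with SVD does not have the least squared error among rotation-valued estimates when the noise is large (Proposition 3).

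All results concern the additive Gaussian model. We make no claim about the dynamics of training.

## 2 Related Work

Zhou et al. [2] identified continuity as a requirement for learning rotations and introduced the 5D and 6D representations. The closest work to ours is the analysis of SVD in [1]. Brégier [3], Geist et al. [4] and Choy [5] compare particular representations through their geometry, gradients and small-noise errors. Peretroukhin et al. [6] use symmetric $4\times4$ matrices. These works do not optimize over all representations. Log-likelihood is the usual score for probabilistic pose estimators [7, 8]. In communications, choosing a continuous encoder for a Gaussian channel is the problem of Shannon–Kotel'nikov mappings, usually studied at weak noise under a power constraint [9].

Our proof uses the derivatives of mutual information found by Guo, Shamai and Verdú [10], Palomar and Verdú [11], and Payaró and Palomar [12]. Combining the resulting concavity with symmetry is a familiar device, used for example by Telatar [13]. Aishwarya and Li [14] proved that shortening all pairwise Euclidean distances cannot increase Gaussian information. That settles the information comparison for encoders that shorten every Frobenius distance. An energy bound is much weaker, since it allows individual distances to grow by arbitrarily large factors.

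Our geometric inequality, Proposition 1, extends to $SO(n)$ the fact that the circle maximizes mean squared chord lengths among closed curves of given length. That fact is due to Lükő [15]; see also [16].

For symmetric objects, Xiang and Li [17] study topological obstructions. Arnold, Jupp and Schaeben [18] and Hielscher and Lippert [19] construct tensor embeddings of the pose spaces. The maps in Theorem 2 are of this known type. What is new is their optimality and the classification. Two steps of that proof adapt the Mandelstam–Tamm inequality [20] and the polynomial method for the covering radius of a design [21].

## 3 Analysis

Give $SO(n)$, $n\ge 2$, the Riemannian metric induced by the Frobenius norm, and let $dR$ be the uniform probability measure. An *encoder* is a continuous map $f:SO(n)\to\mathbb R^d$, for any $d$, with square-integrable weak derivative. Its *energy* is

$$
\mathcal E(f)=\frac1{\dim SO(n)}\int\|df(R)\|_F^2\,dR .
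$$

The matrix encoder $F(R)=R$ has energy $1$. Every encoder that is 1-Lipschitz for geodesic distance has energy at most $1$.

A *change of frames* is a map $\gamma R=ARB^T$ with $A,B\in O(n)$ and $\det A=\det B$. These pairs form a compact group $\Gamma$ that acts transitively on $SO(n)$. Let $R$ have an arbitrary distribution $\mu$, let $\gamma$ be uniform on $\Gamma$, and let $N$ be standard Gaussian, all independent. The network output is modeled as

$$
M=f(\gamma R)+\sigma N .
$$

The decoder knows $f,\mu,\sigma$ and $\gamma$. We score the encoder by

$$
\mathcal I(f,\sigma)=I(R;M\mid\gamma),\qquad
\operatorname{err}(f,\sigma)=\min_D\ \mathbb E\,\|D(M,\gamma)-F(R)\|^2 . \tag{1}
$$

Here $D$ takes arbitrary matrix values. The mutual information $\mathcal I$ is the best expected log-likelihood of a decoder that outputs a density relative to $\mu$. If $\mu$ is uniform, all frames give the same scores and $\gamma$ can be omitted.

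Two encoders are *congruent* if they give the same distance to every pair of rotations. They then differ by a Euclidean isometry and have the same scores.

**Theorem 1.** *Let $\mu$ be any probability measure on $SO(n)$, let $\sigma>0$, and let $f$ be any encoder with $\mathcal E(f)\le1$. Then:*

*(a) $\mathcal I(f,\sigma)\le\mathcal I(F,\sigma)$.*

*(b) The integrated error of $F$ is finite, and*

$$
\int_0^\sigma\operatorname{err}(f,\tau)\frac{d\tau}{\tau}\ \ge\ \int_0^\sigma\operatorname{err}(F,\tau)\frac{d\tau}{\tau}+\sigma^2\big[\mathcal I(F,\sigma)-\mathcal I(f,\sigma)\big].
$$

*(c) If the support of $\mu$ has nonempty interior and $f$ is not congruent to $F$, then (a) is strict. In that case the integrated error of $f$ is strictly larger than that of $F$.*

The proof combines a geometric inequality with an information inequality.

### 3.1 The matrix has the longest mean chords

Define the mean squared chord of $f$ by

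$$
\psi_f(x,y)=\int_\Gamma\|f(\gamma x)-f(\gamma y)\|^2\,d\gamma .
$$

The matrix is *coordinate-independent*, meaning that $\|F(\gamma x)-F(\gamma y)\|=\|F(x)-F(y)\|$ for all $\gamma$. Hence $\psi_F(x,y)=\|x-y\|_F^2$.

**Proposition 1.** *For every encoder $f$ and all $x,y\in SO(n)$,*

$$
\psi_f(x,y)\le\mathcal E(f)\,\|x-y\|_F^2 .
$$

*Proof (sketch; see Appendix A).* Split $x^Ty$ into rotations of orthogonal planes. A change of frames can reverse each angle separately. Averaging over these signs reduces the claim, frequency by frequency, to $1-\cos m\theta\le m^2(1-\cos\theta)$.

### 3.2 Comparing two encoders

Proposition 1 controls distances only on average. We therefore need a bound on information that is linear in the squared distances.

**Proposition 2.** *Let $f_0,f_1$ be continuous maps from $SO(n)$ to Euclidean spaces. Let $R\sim\mu$ and $M_i=f_i(R)+N_i$, with independent standard Gaussian noise. Given $M_0$, let $R'$ be a conditionally independent copy of $R$. Then*

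$$
I(R;M_1)\le I(R;M_0)+\tfrac14\,\mathbb E\Big[\|f_1(R)-f_1(R')\|^2-\|f_0(R)-f_0(R')\|^2\Big]. \tag{2}
$$

*Equality implies $\|f_1(x)-f_1(y)\|=\|f_0(x)-f_0(y)\|$ for all $x,y$ in the support of $\mu$.*

*Proof (sketch; see Appendix A).* By [12], the information carried by $(\sqrt t\,f_1,\sqrt{1-t}\,f_0)$ is concave in $t$. Inequality (2) says that it lies below its tangent at $t=0$.

### 3.3 Information and error analysis

We now prove Theorem 1. For later use, note that the proof needs only these facts: $\Gamma$ is transitive, $F$ is polynomial and coordinate-independent, and $\psi_f\le\psi_F$.

*Proof of (a).* Apply (2) with $f_0=F/\sigma$ and $f_1=(f\circ\gamma)/\sigma$. The law of $(R,R')$ does not depend on $\gamma$, and coordinate-independence gives $I(R;M_0)=\mathcal I(F,\sigma)$. Averaging over $\gamma$ yields

$$
\mathcal I(f,\sigma)\le\mathcal I(F,\sigma)+\frac1{4\sigma^2}\,\mathbb E\big[\psi_f(R,R')-\psi_F(R,R')\big]\le\mathcal I(F,\sigma).
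$$

*Proof of (b).* Use $s=\tau^{-2}$ as the variable, and write $i_f(s)$ and $e_f(s)$ for the two scores in (1). By (a), $\Delta=i_F-i_f$ is nonnegative. The I-MMSE identity, which is the first formula in (5) below, gives

$$
i_f'(s)=\tfrac12\,\mathbb E\operatorname{Tr}\operatorname{Cov}\big(f(\gamma R)\mid M,\gamma\big),
\qquad i_F'(s)=\tfrac12e_F(s).
$$

The covariances are bounded, so differentiation commutes with the average over $\gamma$.

Now apply (2) in the other direction, with $f_0=\sqrt s\,(f\circ\gamma)$ and $f_1=\sqrt s\,F$. The mean squared distance between two independent copies of a vector is twice the trace of its covariance. Averaging over $\gamma$ therefore gives

$$
\Delta\le\frac s2\,e_f-s\,i_f'=\frac s2\,(e_f-e_F)+s\Delta' .
$$

Equivalently,

$$
\frac{e_f(s)-e_F(s)}{s}\ \ge\ -2\,\frac{d}{ds}\Big(\frac{\Delta(s)}s\Big). \tag{3}
$$

Let $d_F$ be the output dimension of $F$. Using the observation itself as the estimate shows that $e_F(s)\le d_F/s$. So $e_F(s)/s$ is integrable at infinity, and $0\le\Delta\le i_F=O(\log s)$. Integrating (3) from $\sigma^{-2}$ to infinity gives

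$$
\int_{\sigma^{-2}}^\infty(e_f-e_F)\,\frac{ds}s\ \ge\ 2\sigma^2\Delta(\sigma^{-2}).
$$

Since $ds/s=-2\,d\tau/\tau$, this is (b).

*Proof of (c).* Suppose equality holds in (a), and let $W$ be a nonempty open subset of the support of $\mu$. Then (2) is an equality for almost every $\gamma$. By Proposition 2 and continuity in $\gamma$,

$$
\|f(x)-f(y)\|^2=\|F(x)-F(y)\|^2\qquad\text{for all }\gamma\text{ and all }x,y\in\gamma W. \tag{4}
$$

A distance-preserving map between Euclidean subsets is the restriction of an affine map. So on each $\gamma W$, the encoder $f$ is an affine function of $F$. These open sets cover $SO(n)$, and hence $f$ is real analytic. Both sides of (4) are then analytic on the connected manifold $SO(n)\times SO(n)$, so they agree everywhere. ∎

### 3.4 Decoding by SVD

For the matrix encoder we may fix the frames and write $M=R+\sigma N$. The posterior is proportional to $\exp(\langle M,R\rangle/\sigma^2)\,d\mu(R)$. Let $\mathrm{SVDO}^+(M)$ denote the nearest rotation to $M$, as in [1].

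For uniform $\mu$, the posterior is the matrix Fisher distribution used in [7], and its mode is $\mathrm{SVDO}^+(M)$. Theorem 1(a) says that no encoder of equal energy, with any probabilistic decoder, achieves a better log-likelihood than this pair. For general $\mu$, the best rotation-valued estimate under squared error is $\mathrm{SVDO}^+(\mathbb E[R\mid M])$.

A decoder that samples a rotation from the posterior has squared error exactly $2\operatorname{err}$. The matrix therefore minimizes the integrated error for these decoders too. The best rotation-valued decoder has error between $\operatorname{err}$ and $2\operatorname{err}$, so for that class part (b) gives optimality only within a factor of two.

If the noise level decays exponentially in time, then $d\tau/\tau$ is proportional to elapsed time. Part (b) then compares the areas under the error curves from any moment onward.

### 3.5 Symmetric objects

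Let an object have a closed symmetry group $H\subsetneq SO(3)$. Up to conjugacy, $H$ is one of the following:

- a cyclic group $C_m$ with $m\ge1$, or a dihedral group $D_m$ with $m\ge2$;
- the tetrahedral, octahedral or icosahedral group, written $\mathsf T,\mathsf O,\mathsf I$;
- an axial group, $SO(2)$ or $O(2)$.

Encoders must now satisfy $f(Rh)=f(R)$ for $h\in H$. Changes of the object frame must preserve $H$, so we take $\Gamma=SO(3)\times K$, where $K$ is the normalizer of $H$.

Call an encoder of energy at most $1$ *universal for $H$* if it maximizes $\mathcal I$ among these encoders for all $\mu$ and all $\sigma$. In Table 1, $r_1,r_2,r_3$ are the columns of $R$, and $u_1,\dots,u_6$ are unit vectors along the five-fold axes of the icosahedron.

**Table 1. The universal encoders.** Each is rescaled to energy 1. The last column is the dimension of its affine span.

| $H$ | Example | $F_H(R)$ | Degree $k$ | Dimension |
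|---|---|---|---|---|
| $C_1$ | chair | $R$ | 1 | 9 |
| $SO(2)$ | cone | $r_3$ | 1 | 3 |
| $O(2)$ | cylinder | $r_3r_3^T$ | 2 | 5 |
| $D_2$ | box | $(r_1r_1^T,r_2r_2^T,r_3r_3^T)$ | 2 | 10 |
| $\mathsf T$ | tetrahedron | $\operatorname{Sym}(r_1\otimes r_2\otimes r_3)$ | 3 | 7 |
| $\mathsf O$ | cube | $\sum_i r_i^{\otimes4}$ | 4 | 9 |
| $\mathsf I$ | icosahedron | $\sum_j(Ru_j)^{\otimes6}$ | 6 | 13 |

**Theorem 2.** *A universal encoder for $H$ exists if and only if $H$ is conjugate to a group in Table 1. For those groups, all parts of Theorem 1 hold for $H$-invariant encoders, with $\Gamma=SO(3)\times K$ and with $F_H$ in place of $F$, including in the definition (1) of the error. In particular, the universal encoder is unique up to congruence.*

*Proof (sketch; see Appendix B).* Two-point distributions show that a universal encoder must maximize every mean squared chord. This forces it to use only the lowest harmonic degree that $H$ allows. For $C_m$ with $m\ge2$ and $D_m$ with $m\ge3$, that degree does not detect rotation about the main axis, which rules these groups out. For the groups in Table 1 we prove the analogue of Proposition 1.

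For $C_1$, $D_2$, $\mathsf T$ and $\mathsf O$, the universal encoders agree with the embeddings of [18] up to scale and translation. For $\mathsf I$, that paper uses tenth tensor powers, whereas the universal encoder uses sixth powers.

### 3.6 Summary

At equal energy, the matrix separates every pair of rotations at least as well as any other encoder, in mean square over frames. One use of concavity turns this into maximal information. A second use, with the two encoders exchanged, turns it into minimal integrated error. Exactly six nontrivial symmetry types have an encoder with the same properties.

## 4 Examples and Limits

Throughout this section $n=3$ and the object has no symmetry.

**Familiar representations.** At unit energy, the 6D encoder of [2] is $f_6(R)=\sqrt{3/2}\,(r_1,r_2)$. It is not congruent to $F$. For uniform rotations it therefore carries strictly less information at every noise level, so no replacement for Gram–Schmidt can close the gap in log-likelihood.

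If $q$ is a unit quaternion for $R$, the encoder $2qq^T$ is congruent to $F$. The symmetric-matrix form related to [6] is thus the same optimum in other coordinates. Quaternions with a chosen sign and Euler angles are discontinuous, so they are not encoders in our sense. Theorem 1 applies to every Lipschitz approximation of them after normalization.

**Non-uniform viewpoints.** The frame average is needed for general $\mu$. If all rotations are about $e_3$ and the frames are fixed, then $f_6$ makes every distance in the data $\sqrt{3/2}$ times longer than $F$ does. It then carries more information, unless $\mu$ is a point mass.

Such tuning has limited value under a pointwise bound. If $f$ is 1-Lipschitz for geodesic distance, then $\|f(x)-f(y)\|\le\frac\pi2\|x-y\|_F$. By (2), or by [14], its information in any fixed frames is at most $\mathcal I(F,2\sigma/\pi)$.

**Error at a single noise level.** The integral in Theorem 1(b) is also needed.

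**Proposition 3.**

*(i) No encoder of energy at most $1$ minimizes $\operatorname{err}(\cdot,\sigma)$ in that class for all $\mu$ and $\sigma$. The same holds for the frame-averaged risk of the best rotation-valued decoder, under any continuous loss that is zero at the true rotation and positive elsewhere.*

*(ii) Let $\mu$ be uniform and $\sigma$ sufficiently large. There is a five-dimensional linear encoder of energy $1$ with a rotation-valued decoder whose mean squared Frobenius error is smaller than that of $\mathrm{SVDO}^+(R+\sigma N)$.*

The proof is in Appendix C. We do not know whether, for uniform $\mu$, the matrix minimizes the matrix-valued error $\operatorname{err}$ at each separate noise level.

## 5 Conclusion

The search for a universally effective rotation representation has an exact answer in the Gaussian model of [1]. At equal energy and on average over coordinate frames, the matrix gives the best log-likelihood and the least noise-integrated squared error of matrix-valued decoding, for every distribution of rotations. Adding output dimensions cannot improve either score. For symmetric objects, Table 1 lists every case in which such an answer exists. For the remaining cyclic and dihedral symmetries, the most informative representation must depend on the data or on the noise.

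## References

[1] J. Levinson, C. Esteves, K. Chen, N. Snavely, A. Kanazawa, A. Rostamizadeh, A. Makadia. An analysis of SVD for deep rotation estimation. NeurIPS, 2020. arXiv:2006.14616.

[2] Y. Zhou, C. Barnes, J. Lu, J. Yang, H. Li. On the continuity of rotation representations in neural networks. CVPR, 2019.

[3] R. Brégier. Deep regression on manifolds: a 3D rotation case study. 3DV, 2021.

[4] A. R. Geist et al. Learning with 3D rotations, a hitchhiker's guide to SO(3). ICML, 2024.

[5] C. Choy. Train without orthogonalization, infer with SVD: a gradient analysis of rotation representations. arXiv:2604.05414.

[6] V. Peretroukhin et al. A smooth representation of belief over SO(3) for deep rotation learning with uncertainty. RSS, 2020.

[7] D. Mohlin, G. Bianchi, J. Sullivan. Probabilistic orientation estimation with matrix Fisher distributions. NeurIPS, 2020.

[8] K. Murphy, C. Esteves, V. Jampani, S. Ramalingam, A. Makadia. Implicit-PDF: non-parametric representation of probability distributions on the rotation manifold. ICML, 2021.

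[9] P. A. Floor, T. A. Ramstad. Shannon-Kotel'nikov mappings for analog point-to-point communications. arXiv:0904.1538.

[10] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory 51, 2005.

[11] D. P. Palomar, S. Verdú. Gradient of mutual information in linear vector Gaussian channels. IEEE Trans. Inf. Theory 52, 2006.

[12] M. Payaró, D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. IEEE Trans. Inf. Theory 55, 2009. arXiv:0903.1945.

[13] E. Telatar. Capacity of multi-antenna Gaussian channels. Eur. Trans. Telecommun. 10, 1999.

[14] G. Aishwarya, D. Li. The Kneser–Poulsen phenomena for entropy. arXiv:2409.03664.

[15] G. Lükő. On the mean length of the chords of a closed curve. Israel J. Math. 4, 1966.

[16] A. Abrams, J. Cantarella, J. Fu, M. Ghomi, R. Howard. Circles minimize most knot energies. Topology 42, 2003.

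[17] S. Xiang, H. Li. Revisiting the continuity of rotation representations in neural networks. arXiv:2006.06234.

[18] R. Arnold, P. E. Jupp, H. Schaeben. Statistics of ambiguous rotations. arXiv:1701.01579.

[19] R. Hielscher, L. Lippert. Locally isometric embeddings of quotients of the rotation group modulo finite symmetries. arXiv:2007.09664.

[20] L. Mandelstam, I. Tamm. The uncertainty relation between energy and time in non-relativistic quantum mechanics. J. Phys. USSR 9, 1945.

[21] G. Fazekas, V. I. Levenshtein. On upper bounds for code distance and covering radius of designs in polynomial metric spaces. J. Combin. Theory Ser. A 70, 1995.

[22] B. Meyer. On the symmetries of spherical harmonics. Canad. J. Math. 6, 1954.

## Appendix A. Complete proofs of Propositions 1 and 2

### A.1 Proposition 1

Let $(T_gf)(R)=f(Rg)$. This is a unitary action on $L^2$. For antisymmetric $X$, let $\partial_Xf$ be the derivative of $T_{\exp tX}f$ at $t=0$.

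Put $g=x^Ty$. For fixed $B$, the rotation $R=AxB^T$ is uniform, and $AyB^T=RBgB^T$. Hence

$$
\psi_f(x,y)=\int_{O(n)}\|T_{BgB^T}f-f\|_{L^2}^2\,dB .
$$

Write $g=\exp\sum_i\theta_iX_i$, where $X_i=u_iv_i^T-v_iu_i^T$ and the vectors $u_1,v_1,u_2,v_2,\dots$ are orthonormal. Conjugation by the reflection that negates $u_i$ negates $X_i$ and fixes the other $X_j$. So the integral is unchanged if $g$ is replaced by $g_\varepsilon=\exp\sum_i\varepsilon_i\theta_iX_i$, for any signs $\varepsilon_i$. We average over all signs.

Fix $B$. The commuting generators $BX_iB^T$ define a torus action with periods $2\pi$. Decompose $f=\sum_m\hat f_m$ orthogonally into its integer frequencies $m=(m_i)$ for this action. Then

$$
\mathbb E_\varepsilon\|T_{Bg_\varepsilon B^T}f-f\|_{L^2}^2=2\sum_m\Big(1-\prod_i\cos m_i\theta_i\Big)\|\hat f_m\|_{L^2}^2 .
$$

For $a,b\in[-1,1]$ we have $1-ab\le(1-a)+(1-b)$. Also $|\sin jt|\le|j|\,|\sin t|$ for integers $j$. Therefore

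$$
1-\prod_i\cos m_i\theta_i\le\sum_i(1-\cos m_i\theta_i)\le\sum_im_i^2(1-\cos\theta_i).
$$

By Parseval's identity,

$$
\psi_f(x,y)\le2\sum_i(1-\cos\theta_i)\int\|\partial_{BX_iB^T}f\|_{L^2}^2\,dB .
$$

Each $X_i$ is conjugate in $O(n)$ to each coordinate generator $X_{ab}=e_ae_b^T-e_be_a^T$, $a<b$. For any $B$, the matrices $BX_{ab}B^T/\sqrt2$ form an orthonormal basis of the antisymmetric matrices. Averaging over $a<b$ shows that the last integral equals $2\mathcal E(f)$. Finally,

$$
4\sum_i(1-\cos\theta_i)=2n-2\operatorname{Tr}g=\|x-y\|_F^2 . \qquad∎
$$

### A.2 Proposition 2

We use the following formulas from [10, 11] and [12, Theorem 2]. Let $Z$ be a bounded random vector and let $M=GZ+N$, with $N$ an independent standard Gaussian. Put $S=G^TG$ and $\Phi=\operatorname{Cov}(Z\mid M)$. If the matrix $G$ depends smoothly on $t$, then

$$
\frac d{dt}I(Z;M)=\tfrac12\,\mathbb E\operatorname{Tr}(\Phi\dot S),
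\qquad
\frac d{dt}\,\mathbb E\Phi=-\mathbb E[\Phi\dot S\Phi]. \tag{5}
$$

Take $Z(R)=(f_1(R),f_0(R))$ and $G=\operatorname{diag}(\sqrt t\,I,\sqrt{1-t}\,I)$. Then $\dot S=J:=\operatorname{diag}(I,-I)$. Let $j(t)=I(Z;M)=I(R;M)$, so that $j(0)=I(R;M_0)$ and $j(1)=I(R;M_1)$.

Let $\bar Z,\bar Z'$ be conditionally independent copies of $Z-\mathbb E[Z\mid M]$. For $0<t<1$, formula (5) gives

$$
j'(t)=\tfrac12\,\mathbb E\operatorname{Tr}(\Phi J),
\qquad
j''(t)=-\tfrac12\,\mathbb E\operatorname{Tr}(\Phi J\Phi J)=-\tfrac12\,\mathbb E\big(\bar Z^TJ\bar Z'\big)^2\le0 .
$$

Since $Z$ is bounded, Bayes' formula and dominated convergence show that $j$ and the expression for $j'$ are continuous on $[0,1]$. Hence $j(1)\le j(0)+j'(0)$. At $t=0$ the observation is $M_0$ together with independent noise, so $j'(0)$ is the last term of (2).

If equality holds, then $j$ is affine and $j''(1/2)=0$. Every posterior has a positive density with respect to $\mu$. So for some posterior mean $z$,

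$$
(Z(x)-z)^TJ\,(Z(y)-z)=0
$$

for $\mu\otimes\mu$-almost all $(x,y)$. By continuity this holds for all $x,y$ in the support, including $x=y$. Expanding gives $(Z(x)-Z(y))^TJ(Z(x)-Z(y))=0$, which is the claimed equality of distances. ∎

## Appendix B. Complete proof of Theorem 2

The trivial group is covered by Theorem 1, so let $H\neq C_1$.

### B.1 Reduction to harmonics

As in Appendix A.1, $\psi_f(x,y)$ depends only on $g=x^Ty$, and equals

$$
\psi_f(g)=\int_K\|T_{BgB^T}f-f\|_{L^2}^2\,dB .
$$

Under $T$, the space $L^2(SO(3))$ is an orthogonal sum of copies of $V_\ell$, the spherical harmonics of degree $\ell$. Both $\psi_f$ and $\mathcal E(f)$ are additive over these copies and over output coordinates. Each component of an $H$-invariant encoder lies in the fixed space $V_\ell^H$.

For a unit vector $v\in V_\ell^H$ with $\ell\ge1$, define

$$
\omega_\ell^2=\frac{\ell(\ell+1)}3,\qquad
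\varphi_v(g)=\int_K\langle T_{BgB^T}v,v\rangle\,dB,\qquad
\rho_v(g)=\frac{1-\varphi_v(g)}{\omega_\ell^2}.
$$

Let $J_u$ be the generator of rotation about the unit axis $u$. The Casimir identity says $\sum_i\|J_{e_i}v\|^2=\ell(\ell+1)$. A rotation generator has Frobenius norm $\sqrt2$, so

$$
\mathcal E(v)=\tfrac12\omega_\ell^2,\qquad \psi_v=2(1-\varphi_v)=4\,\mathcal E(v)\,\rho_v. \tag{6}
$$

Let $k$ be the least positive degree with $V_k^H\ne0$.

### B.2 Cyclic and dihedral groups

Let $H=C_m$ with $m\ge2$, or $H=D_m$ with $m\ge3$. Take the main axis to be $e_3$, and for $D_m$ take $e_1$ to be a two-fold axis. Suppose that $f_*$ is universal.

For $\mu=\frac12(\delta_I+\delta_g)$, formula (5) gives $\sigma^2\mathcal I(f,\sigma)\to\psi_f(g)/8$ as $\sigma\to\infty$. Thus $\psi_{f_*}\ge\psi_f$ whenever $\mathcal E(f)\le1$.

Let $f^{(\ell)}$ be the degree-$\ell$ part of $f$. By (6),

$$
\int\psi_f(g)\,dg=4\sum_{\ell\ge k}\frac{\mathcal E(f^{(\ell)})}{\omega_\ell^2}.
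$$

This is maximal only when all the energy is in degree $k$. So $f_*$ has only degree $k$, apart from a constant.

Here $k=1$ for $C_m$ and $k=2$ for $D_m$. Since $k<m$, every vector of $V_k^H$ has frequency zero about $e_3$. Let $g$ be the rotation by $\pi/m$ about $e_3$. The normalizer preserves this axis, so $BgB^T=g^{\pm1}$ for $B\in K$. It follows that $\psi_{f_*}(g)=0$.

However, $f(R)=\operatorname{Re}\,(r_1+ir_2)^{\otimes m}$ is a nonzero $H$-invariant encoder with $T_{g^{\pm1}}f=-f$. After rescaling to unit energy it still has $\psi_f(g)>0$. This is a contradiction.

### B.3 What remains for Table 1

For $SO(2)$, the space $V_\ell^H$ is spanned by the zonal harmonic. For $O(2)$ the same holds when $\ell$ is even, and the space is zero when $\ell$ is odd. For $D_2,\mathsf T,\mathsf O,\mathsf I$, the classical generating functions $\sum_\ell\dim V_\ell^H\,t^\ell$ are, respectively [22],

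$$
\frac{1+t^3}{(1-t^2)^2},\quad
\frac{1+t^6}{(1-t^3)(1-t^4)},\quad
\frac{1+t^9}{(1-t^4)(1-t^6)},\quad
\frac{1+t^{15}}{(1-t^6)(1-t^{10})}. \tag{7}
$$

This gives the values of $k$ in Table 1. The normalizer is $O(2)$ for the axial groups, $\mathsf O$ for $D_2,\mathsf T,\mathsf O$, and $\mathsf I$ for $\mathsf I$.

Each $F_H$ is a nonconstant $H$-invariant polynomial of degree $k$. It therefore has only harmonic degrees $0$ and $k$. It is also coordinate-independent: left multiplication acts on it orthogonally, and $K$ only changes its sign or permutes its blocks.

The space $V_k^H$ is a line, except for $D_2$. For $D_2$ it is the plane of traceless diagonal matrices, on which $K$ acts irreducibly. In each case, averaging $vv^T$ over $K$ gives the normalized projection onto $V_k^H$. So all unit $v\in V_k^H$ have the same function $\varphi_v$, which we call $\varphi_*$, and the same $\rho_v$, which we call $\rho_*$.

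By (6) and Section 3.3, it now suffices to prove

$$
\rho_v(g)\le\rho_*(g)\qquad\text{for all }g,\text{ all }\ell>k\text{ and all unit }v\in V_\ell^H. \tag{8}
$$

### B.4 Axial groups

Here $\varphi_v(g)=P_\ell(\cos\beta)$, where $P_\ell$ is the Legendre polynomial and $\cos\beta=g_{33}$. The standard expansion is

$$
P_\ell(\cos\beta)=\sum_m\nu(m)\cos m\beta ,
$$

where $\nu$ is a probability distribution on the integers with $|m|\le\ell$ and $m\equiv\ell\pmod2$. Its second moment is $\ell(\ell+1)/2$.

For both groups, every $m$ that occurs is a multiple of $k$. Thus $1-\cos m\beta\le(m/k)^2(1-\cos k\beta)$, and

$$
\rho_v(g)\le\frac{3(1-\cos k\beta)}{2k^2},
$$

with equality when $\ell=k$. This proves (8).

### B.5 Finite groups: all but two degrees

By (7), every degree $\ell>k$ with $V_\ell^H\neq0$ is either the exceptional degree in the following table or is at least $L$. The last column defines a constant $\kappa$ used below.

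| $H$ | $k$ | $\omega_k^2$ | Exceptional degree | $L$ | $\omega_L^2$ | $\kappa$ |
|---|---|---|---|---|---|---|
| $D_2$ | 2 | 2 | none | 3 | 4 | 2 |
| $\mathsf T$ | 3 | 4 | 4 | 6 | 14 | 3 |
| $\mathsf O$ | 4 | 20/3 | 6 | 8 | 24 | 4 |
| $\mathsf I$ | 6 | 14 | none | 10 | 110/3 | 5 |

We first prove (8) for $\ell\ge L$. Since $\varphi_v(gh)=\varphi_v(g)$ for $h\in H$, we may assume that $g$ has the smallest rotation angle $\theta$ in its coset $gH$. The case $\theta=0$ is trivial. Let $u$ be the axis of $g$.

For any degree $\ell$ and unit $v\in V_\ell^H$, diagonalizing the generators $J_{Bu}$ and averaging over $K$ gives

$$
\varphi_v(g)=\sum_{|m|\le\ell}\nu(m)\cos m\theta,\qquad \sum_m m^2\nu(m)=\omega_\ell^2, \tag{9}
$$

for a probability distribution $\nu$. To check the second identity, note that its left side is $\int_K\|J_{Bu}v\|^2dB$. This is a $K$-invariant quadratic form in $u$. Since $K$ acts irreducibly on $\mathbb R^3$, the form is constant on the sphere, and the Casimir identity gives its value.

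**An upper bound for $\rho_v$.** The function $t\mapsto1-\cos\min(\theta\sqrt t,\pi)$ is concave on $[0,\infty)$, vanishes at $0$, and dominates $1-\cos(\theta\sqrt t)$. Define

$$
b(\omega)=\frac{1-\cos\min(\omega\theta,\pi)}{\omega^2}.
$$

Concavity makes $b$ nonincreasing. Jensen's inequality and (9) then give, for $\ell\ge L$,

$$
\rho_v(g)\le b(\omega_\ell)\le b(\omega_L)\le2/\omega_L^2 . \tag{10}
$$

**Large angles: $\theta\ge2\pi/(k+2)$.** We claim that $\varphi_*(g)\le0$.

For a rotation, let $x\in[0,1]$ be the cosine of half its angle. The character of $V_j$ is $\chi_j=U_{2j}(x)$, where $U_i$ is the Chebyshev polynomial of the second kind. Let $x_0=\cos\frac\pi{k+2}$, which is a zero of $U_{k+1}$, and put

$$
q(x)=\frac{U_{k+1}(x)^2}{x^2-x_0^2}.
$$

This is an even polynomial of degree $2k$ with positive leading coefficient. It is $U_{k+1}$ times a polynomial of degree $k-1$, so it is orthogonal to $U_0$ for the Chebyshev weight. Hence $q=\sum_{j=1}^ka_j\chi_j$ with $a_k>0$.

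Every element of $gH$ has $x\le x_0$, where $q\le0$. The average of $\chi_j$ over $gH$ is the trace of $T_g$ times the projection onto $V_j^H$. This is zero for $1\le j<k$, and it is $\dim V_k^H\cdot\varphi_*(g)$ for $j=k$. Averaging $q$ over $gH$ proves the claim.

Therefore $\rho_*(g)\ge1/\omega_k^2$. The table shows that $1/\omega_k^2\ge2/\omega_L^2$, so (10) gives (8).

**Small angles: $\theta<2\pi/(k+2)$.** On $[0,k^2]$ consider

$$
c(t)=\frac{1-\cos(\theta\sqrt t)}t=\frac{\theta^2}2\prod_{j\ge1}\Big(1-\frac{\theta^2t}{4\pi^2j^2}\Big)^2 .
$$

Since $k\theta<2\pi$, every factor is nonnegative, decreasing and convex on this interval. The same is then true of $c$. Applying (9) in degree $k$ writes $\rho_*$ as an average:

$$
\rho_*(g)=\sum_{|m|\le k}\frac{m^2\nu(m)}{\omega_k^2}\,c(m^2)\ \ge\ c(k^2).
$$

For $\mathsf I$ we improve this bound. The fourth moment $\sum m^4\nu(m)=\int_K\langle J_{Bu}^4v,v\rangle\,dB$ is an $\mathsf I$-invariant quartic form in $u$. By (7) it is constant on the sphere. By Schur's lemma, the spherical average of $J_u^4$ on $V_6$ is the scalar

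$$
\frac1{13}\sum_{|m|\le6}m^4=350 .
$$

Jensen's inequality now gives $\rho_*(g)\ge c(350/14)=c(25)$. Thus $\rho_*(g)\ge c(\kappa^2)$ for all four groups.

If $\kappa\theta\le\pi$, then $c(\kappa^2)=b(\kappa)\ge b(\omega_L)$, because $\kappa\le\omega_L$. Otherwise $H\ne D_2$, and

$$
\pi<\kappa\theta<\frac{2\pi\kappa}{k+2}\le\frac{4\pi}3 .
$$

In that range $c(\kappa^2)\ge3/(2\kappa^2)$. This is at least $2/\omega_L^2$, since $\frac16\ge\frac17$, $\frac3{32}\ge\frac1{12}$ and $\frac3{50}\ge\frac3{55}$. In both cases (10) gives (8).

### B.6 The two exceptional degrees

The spaces $V_3^{\mathsf T}$, $V_4^{\mathsf T}=V_4^{\mathsf O}$ and $V_6^{\mathsf O}$ are lines. The normalizer acts on them by signs, so the average over $K$ can be omitted. Write $\rho_3,\rho_4,\rho_6$ for the corresponding functions. We must show $\rho_6\le\rho_4\le\rho_3$. Put $S_p=\sum_{i,j}g_{ij}^p$.

For $\ell=4,6$, the invariant harmonic is $\sum_iP_\ell(\langle e_i,\cdot\rangle)$. The addition theorem gives

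$$
\varphi(g)=\frac{\sum_{i,j}P_\ell(g_{ij})}{\sum_{i,j}P_\ell(\delta_{ij})},
$$

with nonzero denominators $21/4$ and $9/8$. Substituting $P_4=(35x^4-30x^2+3)/8$, $P_6=(231x^6-315x^4+105x^2-5)/16$ and $S_2=3$ yields

$$
\rho_4=\frac{3-S_4}8,\qquad \rho_6=\frac{11(3-S_6)-15(3-S_4)}{12}.
$$

If $a+b+c=1$, then $1-a^3-b^3-c^3=\frac32(1-a^2-b^2-c^2)-3abc$. Applying this to the squared entries of each row of $g$ gives

$$
\rho_4-\rho_6=\frac{11}4\sum_i(g_{i1}g_{i2}g_{i3})^2\ge0 .
$$

For $\ell=3$, identify $V_3$ with the traceless symmetric tensors of order three. The invariant is $\operatorname{Sym}(e_1\otimes e_2\otimes e_3)$, so $\varphi(g)$ is the permanent of $g$. Hence $\rho_3=(1-\operatorname{per}g)/4$.

Now let $a,b,c$ be the diagonal entries of $g$. A rotation equals its cofactor matrix, and its rows and columns have unit length. Thus

$$
g_{23}g_{32}=bc-a,\qquad g_{23}^2+g_{32}^2=1+a^2-b^2-c^2,
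$$

and likewise cyclically. The permanent is the determinant plus twice the sum over odd permutations, so

$$
\operatorname{per}g=1+6abc-2(a^2+b^2+c^2).
$$

The same relations give

$$
\begin{aligned}
S_4&=\sum_{\rm cyc}\big[a^4+(1+a^2-b^2-c^2)^2-2(bc-a)^2\big]\\
&=3+12abc-4(a^2+b^2+c^2)+2\sum_{\rm cyc}(a^2-b^2)^2 .
\end{aligned}
$$

Therefore

$$
\rho_3-\rho_4=\frac{S_4-1-2\operatorname{per}g}8=\frac14\sum_{\rm cyc}(a^2-b^2)^2\ge0 .
$$

This completes (8), so Section 3.3 applies to $F_H$. Any other universal encoder ties with $F_H$ for uniform $\mu$, and is congruent to it by part (c). ∎

## Appendix C. Proof of Proposition 3

**(i)** Fix $g\neq I$, and for an encoder $f$ put

$$
\lambda_f(\gamma)=\frac{\|f(\gamma I)-f(\gamma g)\|^2}{\|I-g\|_F^2}.
$$

Given $t>0$ and small $\varepsilon>0$, take $\mu=(1-\varepsilon)\delta_I+\varepsilon\delta_g$. Choose $\sigma$ so that $\|I-g\|_F^2/\sigma^2=(2/t)\log(1/\varepsilon)$.

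Let $p$ be the posterior probability of $g$. Given $\gamma$ and $R=g$,

$$
\log\frac p{1-p}=\log\frac\varepsilon{1-\varepsilon}+\frac{\delta^2}2+\delta\xi,
\qquad \delta^2=\frac{2\lambda_f}t\log\frac1\varepsilon,
$$

where $\xi$ is standard normal. As $\varepsilon\to0$, we have $p\to0$ in probability if $\lambda_f<t$, and $p\to1$ if $\lambda_f>t$.

Let $\mathcal L(R,Q)$ be the loss for estimating $R$ by $Q$. The least conditional risk is

$$
h(p)=\min_Q\big[p\,\mathcal L(g,Q)+(1-p)\mathcal L(I,Q)\big].
$$

The ratio $h(p)/p$ is bounded by $\mathcal L(g,I)$ and tends to $0$ as $p\to1$. It tends to $\mathcal L(g,I)$ as $p\to0$, because the minimizers then tend to $I$. For matrix-valued squared error, $h(p)=p(1-p)\|I-g\|_F^2$ has the same properties.

By Bayes' rule, the risk equals $\varepsilon\,\mathbb E[h(p)/p\mid R=g]$. So whenever $t$ is not an atom of $\lambda_f$,

$$
\frac{\text{risk}}{\varepsilon\,\mathcal L(g,I)}\longrightarrow\mathbb P(\lambda_f<t).
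$$

Suppose $f_*$ is optimal for all $\mu$ and $\sigma$. Since $\lambda_F=1$, comparison with $F$ for $t<1$ shows that $\lambda_{f_*}\ge1$ almost surely. Proposition 1 gives $\mathbb E\lambda_{f_*}\le1$. Hence $\lambda_{f_*}=1$ almost surely.

On the other hand, if $u$ is the axis of $g$, then $(I-g)^T(I-g)$ is a multiple of $I-uu^T$. This gives

$$
\lambda_{f_6}=\tfrac34\big(1+\langle Bu,e_3\rangle^2\big).
$$

The inner product is uniform on $[-1,1]$. At $t=5/4$, the limit above is therefore $\sqrt{2/3}$ for $f_6$ and $1$ for $f_*$. This contradicts optimality.

**(ii)** Let $W\subset\mathbb R^{3\times3}$ be a subspace of dimension $d$ with orthogonal projection $\Pi$, and let $f(R)=(3/\sqrt d)\,\Pi R$. The group $\Gamma$ acts irreducibly on $\mathbb R^{3\times3}$, so a uniformly random unit tangent vector has second moment $I_9/9$. Thus $\mathcal E(f)=1$.

Put $w(Z)=\max_{Q\in SO(3)}\langle Z,Q\rangle$, and let $N$ be standard Gaussian in $W$. The best rotation-valued decoder has error $6-2V$, where

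$$
V=\mathbb E\,w\Big(\int R\,e^{\langle f(R),N\rangle/\sigma-\|f(R)\|^2/(2\sigma^2)}\,dR\Big)
=\frac{\mathbb E\,w(N)}{\sigma\sqrt d}+O(\sigma^{-2}).
$$

The expansion uses $\int R\,dR=0$ and $\int R\,\langle R,Z\rangle\,dR=Z/3$, and that $w$ is Lipschitz and positively homogeneous. We compare the leading coefficients for two choices of $W$.

*Traceless symmetric matrices, $d=5$.* For such $Z$, Rodrigues' formula gives $\langle Z,Q\rangle=(1-\cos\theta)\,u^TZu$, where $Q$ has axis $u$ and angle $\theta$. So $w(Z)=2\lambda_{\max}(Z)$.

The eigenvalues of $N$ are $\|N\|\sqrt{2/3}\,\cos(\phi+2\pi j/3)$ for $j=0,1,2$. By the Vandermonde formula for their density, $\phi\in[0,\pi/3]$ has density $\frac32\sin3\phi$ and is independent of $\|N\|$. We have $\mathbb E\cos\phi=27/32$ and $\mathbb E\|N\|=8\sqrt2/(3\sqrt\pi)$. Hence

$$
\frac{\mathbb E\,w(N)}{\sqrt5}=\sqrt{\frac{27}{5\pi}}>1.31 .
$$

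*All matrices, $d=9$.* Let $s_1\ge s_2\ge s_3$ be the singular values of $\Theta=N/\|N\|$. Then $w(\Theta)=s_1+s_2+\operatorname{sign}(\det\Theta)\,s_3$, and the last term has mean zero.

Put $\eta=4(\det\Theta)^2$ and $\zeta=\sum_{i<j}s_i^2s_j^2$. Since $4s_1^2s_2^2\le(1-s_3^2)^2$, we have $\eta\le s_3^2(1-s_3^2)\le s_3^2$. It follows that

$$
(s_1+s_2)^2=1-s_3^2+2\sqrt{\zeta-s_3^2(1-s_3^2)}\ \le\ 1-\eta+2\sqrt{\zeta-\eta}.
$$

For $N$, the squared determinant has mean $6$, and the sum of the squared $2\times2$ minors has mean $18$. Dividing by $\mathbb E\|N\|^6=1287$ and $\mathbb E\|N\|^4=99$ gives $\mathbb E\eta=8/429$ and $\mathbb E\zeta=2/11$. Also $\mathbb E\|N\|=128\sqrt2/(35\sqrt\pi)$. Two uses of Jensen's inequality now give

$$
\frac{\mathbb E\,w(N)}3\le\frac{128\sqrt2}{105\sqrt\pi}\left(\frac{421}{429}+2\sqrt{\frac{70}{429}}\right)^{1/2}<1.302 .
$$

So for large $\sigma$, the five-dimensional encoder has smaller error than the matrix with any rotation-valued decoder, including $\mathrm{SVDO}^+$. ∎
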